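# Universality from Single Clauses: A Short Proof of the Ising Representation of Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the universality theorem for binary regression of Lee, Lu, Kuo, Liu and Hu. The theorem says that a closed family of Hamiltonians with a faithful reduction from SAT represents every binary conditional mean $\mathbb{E}[B|A]$. Earlier proofs build a flag spin for each input and then control its energy with further gadgets. We use no flags. A clause fails at exactly one input, so its Hamiltonian, minimized over the auxiliary spins, is already a multiple of a point indicator. One weighted sum of these Hamiltonians gives the target and pushes every incorrect energy above any prescribed threshold. For the two-body Ising family, one explicit formula proves the representation theorem on a graph of asymptotically optimal size.

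## 1 Introduction

We reprove the universality principle of Lee et al. [1]. Let $A\in\{-1,1\}^p$ be covariates and let $B\in\{-1,1\}$ be a response. The task is to find a Hamiltonian $H$ in a given family, and a selector $\alpha$ of auxiliary spins, such that

$$\mathbb{E}[B|A]=H(A,\alpha(A)).$$

The main theorem of [1], their Theorem 2.1, does this for every closed family whose ground-state-energy problem admits a faithful reduction from SAT. Their Theorem 3.1 is the two-body case, with bounds on the graph. The proofs in [1] also assert a low-energy property: every configuration below a threshold has the correct energy. We prove both theorems together with this property.

Two lines of work supply the existing proofs.

1. **Universality via Flag Spins.** De las Cuevas and Cubitt [2] apply the reduction three times for each configuration, and [1] follows them. The first application makes a flag spin record whether the input equals that configuration. The second charges energy for a raised flag. The third freezes the auxiliary spins of the second, so that the charge has a definite value. Later characterizations of universality [3, 4] are also built on flags.
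2. **Quadratization.** Explicit identities write any function of binary variables as the minimum of a quadratic over auxiliary variables [5–7]. These arguments are short, but they choose individual couplings. They do not apply to a family known only through a reduction from SAT.

The difficulty in the general case is that a reduction promises positive energy on violating assignments without saying how much. This suggests two questions.

**Question 1.** Can universality be proved without building gadgets to control these unknown energies?

**Question 2.** Can the two-body case be proved directly, with the low-energy property and without an oversized graph?

**Contributions.** We answer both questions affirmatively.

- **Universality from Single Clauses.** A clause has only one violating assignment. Its unknown minimum energy is therefore one number, and we divide by it. The threshold needs no further gadget: we raise the target by a large constant and subtract that constant at the end. The entire construction is formula (2.2).
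- **A Two-Body Formula.** We store the target's table of values in the couplings between two groups of spins. This uses $O(2^{p/2})$ vertices and $(1+o(1))2^p$ edges. Both bounds in [1] have order $p2^p$.

**Organization.** Section 2 proves the general theorem and Section 3 proves the two-body theorem. Section A compares the proofs, and Section B credits earlier ideas. Section C treats variants of the hypotheses. No proof relies on an outside result.

**Notations.** A Hamiltonian is a real function of a nonempty finite set of $\pm1$ spins. Membership in a family $\mathcal M$ does not depend on the names of the spins. We identify $+1$ with true and $-1$ with false, and write $e_\ell(x)=\mathbb 1\{x=\ell\}$.

## 2 Construction of Universality

Section 2.1 fixes the hypotheses and the conclusion. Section 2.2 gives the proof.

### 2.1 Preliminaries

**Definition 2.1 (Faithful Reduction).** A faithful reduction from SAT to $\mathcal M$ assigns to each Boolean formula $\phi(x)$ a nonnegative Hamiltonian $h_\phi(x,z)\in\mathcal M$ such that

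$$x\text{ satisfies }\phi\quad\Longleftrightarrow\quad h_\phi(x,z)=0\text{ for some }z.$$

This is the form in which faithfulness is used in [1, (D.2)–(D.4)].

**Definition 2.2 (Closure).** A family is *closed* if it contains all sums and positive multiples of its members. It is *signed* if some member takes a negative value.

**Remark 2.1.** Definition 2.7 of [1] mentions only sums, but the proof there takes real linear combinations [1, Section D.1, Step 3]. A family that allows these and has a faithful reduction is closed and signed, since it contains $-h_\phi$ for $\phi=x_1$. So we assume less than that proof uses.

Sums alone cannot suffice. The family of all integer-valued Hamiltonians misses the mean $1/2$, and the family of all nonnegative Hamiltonians misses the mean $-1$. Yet both are closed under sums and have the faithful reduction $h_\phi=\mathbb 1\{\phi\text{ is false}\}$. Section C.1 covers families, such as lattice models, in which forming a sum costs extra spins.

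**Definition 2.3 (Representation below a Threshold).** A Hamiltonian $H(x,z)$ *represents $f(x)$ below $\Delta$* if

1. there is a selector $\alpha$ with $H(x,\alpha(x))=f(x)$ for all $x$, and
2. every $(x,z)$ satisfies $H(x,z)=f(x)$ or $H(x,z)\ge\Delta$.

Condition 1 is what the theorems of [1] state. Condition 2 is the low-energy property from their proofs.

### 2.2 Binary Regression via Single Clauses

**Theorem 2.1 (Universality).** Let $\mathcal M$ be closed and signed, with a faithful reduction from SAT. For every $f:\{-1,1\}^p\to\mathbb R$ and every $\Delta\in\mathbb R$, some $H\in\mathcal M$ represents $f$ below $\Delta$. The auxiliary spins and the selector do not depend on $f$ or $\Delta$.

*Proof.* **Step 1: A Clause Gives an Indicator.** For $\ell\in\{-1,1\}^p$, let $h_\ell(x,z_\ell)$ be the Hamiltonian of the clause

$$(x_1\ne\ell_1)\vee\dots\vee(x_p\ne\ell_p).$$

Its minimum over $z_\ell$ is zero for $x\ne\ell$ and positive for $x=\ell$. Let $g(z_0)\in\mathcal M$ take a negative value. After multiplying by positive constants, we have

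$$\min_{z_\ell}h_\ell(x,z_\ell)=e_\ell(x),\qquad \min_{z_0}g(z_0)=-1.\tag{2.1}$$

Name the spins so that the blocks $z_0$ and $z_\ell$ are disjoint from one another and from $x$. Let $\alpha(x)$ choose a minimizer in each block.

**Step 2: Add the Indicators.** Put $F=\max|f|$. For $\lambda>F$, the Hamiltonian

$$\boxed{\,H(x,z)=\lambda\,g(z_0)+\sum_{\ell}\big(\lambda+f(\ell)\big)\,h_\ell(x,z_\ell)\,}\tag{2.2}$$

lies in $\mathcal M$, since every weight is at least $\lambda-F>0$. If every block is at a minimizer, as it is for $z=\alpha(x)$, then (2.1) gives

$$H(x,z)=-\lambda+\big(\lambda+f(x)\big)=f(x).$$

Otherwise one of $g,h_\ell$ exceeds its minimum in (2.1). There are finitely many configurations, so all such excesses are at least some $\delta>0$ that does not depend on $\lambda$. Then $H(x,z)\ge f(x)+(\lambda-F)\delta$, which is at least $\Delta$ for all $x$ once $\lambda$ is large. ∎

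**Corollary 2.1.1 (Theorem 2.1 of [1]).** Under the same hypotheses, for any random $A\in\{-1,1\}^p$ and $B\in\{-1,1\}$ there are $H\in\mathcal M$ and $A_{\rm aux}=\alpha(A)\in\{-1,1\}^N$ such that

$$\mathbb E[B|A]=H(A,A_{\rm aux}),\qquad |H(A,A_{\rm aux})|\le1.$$

The same $H$ serves all values of $A$. If the reduction runs in polynomial time, then $N\le 2^p\,\mathrm{poly}(p)$.

*Proof.* Take $f(x)=\mathbb E[B|A=x]\in[-1,1]$, with $f(x)=0$ on inputs of probability zero. The auxiliary spins come from one fixed $g$ and from $2^p$ clauses of $p$ literals each. ∎

The two applications in [1] are choices of $f$. For a generalized linear model, take its mean function. For a sample in which equal covariates carry equal labels, take $f(A_i)=B_i$ and $f=0$ elsewhere.

The proof uses the reduction only on single clauses, so it also yields a characterization.

**Corollary 2.1.2 (Clauses Characterize Universality).** A closed family represents every function below every threshold if and only if it is signed and contains a Hamiltonian as in Definition 2.1 for each clause $\bigvee_i(x_i\ne\ell_i)$.

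*Proof.* Sufficiency is the proof of Theorem 2.1. For necessity, represent the constant $-1$ and the functions $e_\ell$ below $\Delta=1$. ∎

## 3 Two-Body Ising Representation

The two-body family $\mathcal M_{\rm UI}$ consists of the Hamiltonians

$$H_G(X)=\sum_{\{i,j\}\in E}J_{ij}X_iX_j+\sum_{i\in V}r_iX_i+K_0$$

on finite graphs $G=(V,E)$, with real coefficients. We write auxiliary spins as bits $y=(1+Y)/2\in\{0,1\}$. This substitution changes neither the degree nor the graph.

### 3.1 An Explicit Formula

**Theorem 3.1 (Ising Representation).** Let $p\ge1$, $a=\lfloor p/2\rfloor$ and $b=\lceil p/2\rceil$. There is a graph with

$$|V|=p+2^a+2^b,\qquad |E|=2^p+a2^a+b2^b$$

on which, for every $f:\{-1,1\}^p\to\mathbb R$ and every $\Delta$, some $H_G\in\mathcal M_{\rm UI}$ represents $f$ below $\Delta$.

*Proof.* **Step 1: The Identity.** Split $x=(x',x'')$ into its first $a$ and last $b$ coordinates. Take a bit $y_u$ for each $u\in\{-1,1\}^a$ and a bit $z_v$ for each $v\in\{-1,1\}^b$. (If $a=0$, the only $u$ is the empty string.) Let $\alpha(x)$ set $y_{x'}=z_{x''}=1$ and all other bits to $0$. Then

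$$L=\sum_{u,v}f(u,v)\,y_uz_v$$

equals $f(x)$ at $\alpha(x)$.

**Step 2: The Threshold.** With $\lambda=|\Delta|+\sum_\ell|f(\ell)|$, put

$$H_G=L+\lambda\Big[2+\sum_u y_u\,(a-1-u\cdot x')+\sum_v z_v\,(b-1-v\cdot x'')\Big].\tag{3.1}$$

Inside the bracket, $y_{x'}$ and $z_{x''}$ have coefficient $-1$, and every other bit has coefficient at least $1$. So the bracket is $0$ at $\alpha(x)$ and at least $1$ elsewhere. Since $L\ge-\sum_\ell|f(\ell)|$, every auxiliary state other than $\alpha(x)$ has energy at least $\Delta$.

The edges are the $2^p$ pairs $y_uz_v$, the $a2^a$ pairs $y_ux'_i$, and the $b2^b$ pairs $z_vx''_j$. ∎

**Corollary 3.1.1 (Theorem 3.1 of [1]).** Every $f:\{-1,1\}^p\to\mathbb R$ satisfies $f(A)=H_G(A,\alpha(A))$ for all $A$, for a fixed $H_G\in\mathcal M_{\rm UI}$ with

$$|V|\le2^p\big(7p-5+9\lceil p/2\rceil\big),\qquad |E|\le2^p\big(8p-7+18\lceil p/2\rceil\big).$$

*Proof.* Our graph has $|V|\le3\cdot2^p$ and $|E|\le(p+1)2^p$. The two factors in parentheses are at least $11$ and $17p-7$, respectively. ∎

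Step 1 alone suffices for this corollary. Step 2 adds that, for $\Delta>\max f$, the state $\alpha(A)$ is the unique ground state given $A$.

### 3.2 The Size of the Graph

A dimension count of the kind used by Anthony et al. [7] shows that (3.1) is essentially as small as possible.

**Theorem 3.2 (Lower Bound).** For every $p$ there is an $f$ such that every identity $f(x)=H_G(x,\alpha(x))$ has $1+|V|+|E|\ge2^p$.

*Proof.* For fixed $G$ and $\alpha$, the functions $x\mapsto H_G(x,\alpha(x))$ form a subspace of $\mathbb R^{2^p}$ of dimension at most $1+|V|+|E|$. Up to renaming, only finitely many pairs $(G,\alpha)$ have $1+|V|+|E|<2^p$. Finitely many proper subspaces cannot cover $\mathbb R^{2^p}$. ∎

Thus our total size $|V|+|E|=(1+o(1))2^p$ is asymptotically optimal. Since $|E|\le\binom{|V|}2$, the order $2^{p/2}$ of our vertex count is optimal as well.

## References

[1] Y.-C. Lee, M. Lu, E.-J. Kuo, H. Liu, and J. Y.-C. Hu. Binary regression revisited: Universal Ising model, binary expansion and beyond. *NeurIPS*, 2026.

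[2] G. De las Cuevas and T. S. Cubitt. Simple universal models capture all classical spin physics. *Science*, 351:1180–1183, 2016. arXiv:1406.5955.

[3] T. Reinhart, B. Engel, and G. De les Coves. The structure of emulations in classical spin models: Modularity and universality. arXiv:2407.13428, 2024.

[4] T. Reinhart and G. De les Coves. Universal spin models are universal approximators in machine learning. arXiv:2507.07669, 2025.

[5] D. Freedman and P. Drineas. Energy minimization via graph cuts: Settling what is possible. *CVPR*, pages 939–946, 2005.

[6] C. Rother, P. Kohli, W. Feng, and J. Jia. Minimizing sparse higher order energy functions of discrete variables. *CVPR*, pages 1382–1389, 2009.

[7] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162:115–144, 2017.

[8] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

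[9] D. A. Cohen, M. C. Cooper, P. Creed, P. G. Jeavons, and S. Živný. An algebraic theory of complexity for discrete optimisation. arXiv:1207.6692, 2012.

[10] H. Nakada and S. Tanaka. Systematic and efficient construction of quadratic unconstrained binary optimization forms for high-order and dense interactions. arXiv:2506.08448, 2025.

# Appendix

## A Discussion and Conclusion

The flag construction uses some Hamiltonians to carry the values of the target and others to enforce constraints. In (2.2) the same Hamiltonians do both jobs. Regrouping gives

$$H=\sum_\ell f(\ell)\,h_\ell+\lambda\Big(g+\sum_\ell h_\ell\Big).$$

Every input violates exactly one of the $2^p$ clauses. The expression in parentheses therefore has minimum zero at every input, and it vanishes exactly when all blocks are minimized. It is the required penalty, obtained with no further reduction.

| | Lee et al. [1] | This paper |
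|---|---|---|
| **General theorem** | | |
| Reductions per configuration | three | one, of a single clause |
| Flag spins | yes | none |
| Formulas constraining another gadget's auxiliary spins | yes | none |
| Cases in the final check | four | two |
| **Two-body theorem** | | |
| Route | 3CNF, vertex cover, Ising | formula (3.1) |
| Vertices and edges, $p=3$ | at most 272 and 424 | 9 and 18 |
| Vertices and edges, $p=8$ | at most 22,272 and 33,024 | 40 and 384 |

## B Related Work

**Universal Spin Models.** The principle that closure and a faithful reduction imply universality is due to De las Cuevas and Cubitt [2]. Theirs is the closest earlier proof of Theorem 2.1, and we keep their expansion of the target in point indicators. Reinhart, Engel and De les Coves [3] make scaling a separate hypothesis and assemble large flag systems from two-spin ones. Reinhart and De les Coves [4] give a characterization in which flag systems for all configurations are a hypothesis. Starting from a reduction from SAT, one would still have to construct those systems.

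**Pseudo-Boolean Optimization.** Writing a function as a constant plus a nonnegative combination of point indicators is classical, as is reading that combination as weighted clauses [8]. Minimizing sums over auxiliary variables is the standard notion of expressibility for valued constraints [9]. Our contribution to the general theorem is the observation that an arbitrary faithful reduction already expresses these indicators, and that a large constant then supplies the threshold. We have not seen this argument used for universality of spin models.

**Quadratization.** The shortest earlier two-body argument that we know applies the negative-monomial identity of Freedman and Drineas [5] to every point indicator; see [6, 7]. With $M=\max f$, it can be written as

$$f(x)=M+\sum_\ell\big(M-f(\ell)\big)\min_{y_\ell\in\{0,1\}}y_\ell\,(p-1-\ell\cdot x).$$

Its shift by $M$, which fixes the signs, is a precursor of our shift by $\lambda$. The bracket in (3.1) uses the same identity. The order $2^{p/2}$ for the number of auxiliary variables, its optimality, and the idea of splitting the variables in half are due to Anthony et al. [7], who work with pairwise covers of monomials. Reading a table through penalized one-hot variables is also a known device; see, for example, [10].

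### B.1 Limitation

The new argument is the proof of the general theorem. Section 3 combines known devices. Its Step 1 proves the two-body statement of [1] by a substitution, with no shift or minimization. With Step 2 it is about as long as the argument displayed above, but it also gives an arbitrary threshold and the optimal size.

The Hamiltonian (2.2) is explicit up to the normalizing constants in (2.1) and the gap $\delta$. We do not claim that these, or the selector, are efficiently computable for every family. We also do not treat partition functions or continuous spins, which appear in [2] but not in the two theorems of [1] proved here.

## C Supplementary Remarks on the Hypotheses

### C.1 Closure with Extra Spins

In [1, 2], a sum of two members need only be reproduced by a member acting on more spins. Formula (2.2) still applies.

**Lemma C.1.** Suppose that every positive combination of two members of $\mathcal M$ is represented below every threshold by a member of $\mathcal M$. Then so is every positive combination of $k\ge2$ members.

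*Proof.* First, representation below $\Delta$ is transitive. Selectors compose, which gives Condition 1. An energy below $\Delta$ equals the intermediate energy, which is then below $\Delta$ and so equals the target. This gives Condition 2.

We now induct on $k$, the case $k=2$ being the hypothesis. Write the combination as $S+cH_k$. Choose $K\in\mathcal M$ that represents $S$ below $\Delta-\min(cH_k)$, with fresh auxiliary spins. Then $K+cH_k$ represents $S+cH_k$ below $\Delta$. By hypothesis, some member of $\mathcal M$ represents $K+cH_k$ below $\Delta$. Transitivity completes the step. ∎

The Hamiltonian (2.2) is a positive combination of $2^p+1$ members of $\mathcal M$. By the lemma and transitivity, a member of $\mathcal M$ represents $f$ below $\Delta$. The number of auxiliary spins now also depends on the cost of forming sums.

If closure is assumed only in the sense of Condition 1, the same induction gives Condition 1 for $f$. That is the conclusion stated in Theorem 2.1 of [1].

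### C.2 The Role of the Threshold

Definition 2.6 of [1] can be read as asking only for an abstract correspondence between solution sets, with no identification of variables and spins. The stated identity survives that reading, because it needs very little.

Suppose $\mathcal M$ allows real linear combinations and contains a nonconstant Hamiltonian $q$, say with $q(s)\ne q(t)$. On disjoint copies of its spins, put

$$H=\sum_\ell f(\ell)\,\frac{q(z_\ell)-q(z'_\ell)}{q(s)-q(t)}.$$

Given $x$, set $z_x=s$ and set every other block to $t$. Then $H=f(x)$.

Here the selector does all the work, and the energy places no constraint on it. Condition 2 ties the auxiliary state to the input, which is why Theorems 2.1 and 3.1 include it.
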